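# WHICH SHAPES CAN A CONFIDENCE BAND ATTAIN? A CONVERSE TO THE SECOND MOMENT BOUND FOR GAUSSIAN REGRESSION AND BOUNDED DENSITIES

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Suppose that a confidence band must have guaranteed coverage over a class of curves, and should lie between two given boundaries when a specified curve $f_0$ is true. We show that the sample size needed is governed by one quantity: the least energy $\mathcal E_n$ of a probability measure on the curves that cross the boundaries. In Gaussian regression with known variances, both requirements can be met with probability tending to one at sample size $n$ only if $\mathcal E_n\to\infty$. Conversely, if $\mathcal E_n\to\infty$ they can be met at sample size $(2+\epsilon)n$. The class and the boundaries are arbitrary, and the constant 2 is best possible. For densities satisfying $f\le Mf_0$ the same holds with sample size $(2+\epsilon)Mn$, without any smoothness assumption. Equivalently, in these models the optimized second moment lower bound for testing a simple hypothesis is sharp, up to the stated factors, for every composite alternative. In Gaussian regression we also find, up to constants, the least width that a band of any prescribed shape can attain throughout a linear model while remaining valid outside it.

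**KEY WORDS.** Confidence bands, density estimation, energy, minimax testing, nonparametric regression, second moment method.

**SHORT TITLE.** Attainable confidence bands.

## 1. INTRODUCTION

Hall and Owen (1989) carried empirical likelihood over to curve estimation in order to let the data decide the shape of a confidence band. Their starting point was that a coverage level does not single out a pair of boundary curves. In their example they met a second difficulty. A band leaves room for the true curve to be high at any one point of an interval, and so hides the evidence that it is not high at many. Both remarks raise a question that precedes the choice of method: which boundaries can a sample of a given size support at all?

To make this precise, fix a class $\mathcal F$, a curve $f_0\in\mathcal F$ and two boundaries enclosing $f_0$. We ask for a band that has guaranteed coverage throughout $\mathcal F$ and usually lies between the boundaries when $f_0$ is true. It may depend on the data in any way. Such a band must rule out, simultaneously, every member of $\mathcal F$ that crosses a boundary. The problem is therefore one of testing $f_0$ against a composite alternative $\Theta$. When $\Theta$ is convex its difficulty is that of its nearest member, a fact which underlies the general theory for a single linear functional (Donoho and Liu 1991; Low 1997; Cai and Low 2004). For a band, $\Theta$ is far from convex.

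The usual lower bound places a prior on $\Theta$ and computes the second moment of the likelihood ratio. If that moment stays bounded, no test is consistent. A large moment is ordinarily regarded as inconclusive, because it may be produced by rare events, and matching upper bounds have been sought one problem at a time. Our aim is to show that this search must succeed. In the Gaussian model, if the second moment is large for every prior on $\Theta$, then slightly more than twice as many observations suffice for a reliable test. No assumption on $\Theta$ is needed.

The proof adds imaginary noise to the data. The prior with least second moment defines an entire function that is large everywhere on $\Theta$. Complex Gaussian noise is invariant under multiplication by a phase, so Jensen's formula prevents it from making this function small on average, on a logarithmic scale. The imaginary noise doubles the variance, which accounts for the factor 2.

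Section 2 defines the energy and states the testing theorems. Section 3 applies them to confidence bands. Examples are given in Section 4, conclusions in Section 5, and proofs in Section 6.

The second moment bound is classical; see Burnashev (1979) and Ingster and Suslina (2003). The latter also construct optimal tests from minimizing priors, for alternatives with a product structure. Addario-Berry et al. (2010) study the bound for combinatorial alternatives, and Wei, Wainwright and Guntuboyina (2019) match it for convex cones with Euclidean separation. Polyanskiy and Wu (2019) turn a chi-squared lower bound into an estimator for linear functionals. Gaps of a factor 2 between second moment and true thresholds have been observed in particular models (Kahane 1985; Banks et al. 2018; Perry, Wein and Bandeira 2020). We know of no earlier converse that covers arbitrary alternatives. The link between tests and confidence sets is also classical. It has been worked out for particular norms and classes by Li (1989), Dümbgen (2003), Baraud (2004), Genovese and Wasserman (2008) and Hoffmann and Nickl (2011).

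## 2. METHODOLOGY

### 2.1. The energy of a set of curves

Let $\Theta$ be a nonempty subset of a real Hilbert space $\mathbb H$ with norm $|\cdot|$. For $n>0$ define

$$
J_n(\pi)=\iint e^{n\langle\theta,\theta'\rangle}\,d\pi(\theta)\,d\pi(\theta'),\qquad 
\mathcal E_n=\mathcal E_n(\Theta)=\inf_\pi J_n(\pi), \tag{2.1}
$$

where $\pi$ ranges over finitely supported probability measures on $\Theta$. We call $\mathcal E_n$ the *energy* of $\Theta$. For finite $\Theta$ it is the value of a convex quadratic program.

Expanding the exponential gives $J_n(\pi)=\sum_k n^k|\int\theta^{\otimes k}d\pi|^2/k!$. Thus $\mathcal E_n\ge1$, and $\mathcal E_n$ is nondecreasing in $n$. It can only increase when $\Theta$ is replaced by a subset. By Jensen's inequality,

$$
\mathcal E_{ln}\ge \mathcal E_n^{\,l},\qquad l\ge1. \tag{2.2}
$$

Define the *critical sample size* $n^*=\sup\{n:\mathcal E_n\le2\}$. For convex $\Theta$, Jensen's inequality also gives $\mathcal E_n=\exp(n\inf_\Theta|\theta|^2)$, so that only the nearest alternative matters.

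The *potential* of $\pi$ is $V(\theta)=\int e^{n\langle\theta,\theta'\rangle}d\pi(\theta')$. A measure $\pi$ attains the infimum in (2.1) if and only if

$$
V(\theta)\ge J_n(\pi)\quad\text{for all }\theta\in\Theta. \tag{2.3}
$$

Necessity follows on differentiating $J_n\{(1-s)\pi+s\delta_\theta\}$ at $s=0$. For sufficiency, note that the kernel is positive semidefinite, so that $J_n(\pi)\le\int V\,d\pi'\le\{J_n(\pi)J_n(\pi')\}^{1/2}$ for every $\pi'$. By approximation, (2.3) also implies $\mathcal E_n=J_n(\pi)$ when $\pi$ is supported on a compact subset of $\Theta$. We call such a $\pi$ an *equilibrium measure*.

### 2.2. Nonparametric regression

Suppose we observe

$$
Y=n^{1/2}\theta+Z, \tag{2.4}
$$

where $Z$ is standard Gaussian noise on $\mathbb H$. This includes the white noise model, with $\theta=f-f_0$. It also includes $n$ replicates of a fixed design with independent normal errors of known variance $\sigma^2(x_i)$, in which case $\theta_i=\{f(x_i)-f_0(x_i)\}/\sigma(x_i)$. The least total error in testing $\theta=0$ against $\Theta$ is

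$$
r_n=r_n(\Theta)=\inf_\phi\Big\{E_0\phi+\sup_{\theta\in\Theta}E_\theta(1-\phi)\Big\},
$$

the infimum being over all randomized tests.

**THEOREM 2.1.** *In model (2.4), the following hold.*

*(a) For every $\Theta$ and $n$,*

$$
r_n\ge\max\Big\{1-\tfrac12(\mathcal E_n-1)^{1/2},\ (4\mathcal E_n)^{-1}\Big\}. \tag{2.5}
$$

*(b) For every $\Theta$ and $n$, and $0<u<1$,*

$$
r_m\le 3u^{-2}\,\mathcal E_n^{-u/2}\qquad\text{whenever } m\ge 2(1-u)^{-6}n. \tag{2.6}
$$

*(c) For each $0<c<2$ there are sets $\Theta_n$ with $\mathcal E_n(\Theta_n)\to\infty$ and $r_{cn}(\Theta_n)\to1$.*

Part (a) is the classical bound, and (c) rests on a familiar example. Our main result is (b). Taking $u$ small, we see that for any sequence of sets and any $\epsilon>0$,

$$
r_n(\Theta_n)\to0\quad\Longrightarrow\quad\mathcal E_n(\Theta_n)\to\infty\quad\Longrightarrow\quad r_{(2+\epsilon)n}(\Theta_n)\to0 .
$$

If evidence is measured by expected loglikelihood ratio, then the $\epsilon$ disappears and the statistic has a simple form. Write $L(\theta)=\exp(n^{1/2}\langle Y,\theta\rangle-\frac12n|\theta|^2)$. For finite $\Theta$, let $\pi$ be an equilibrium measure for sample size $n/2$, and put

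$$
S=\mathcal E_{n/2}^{-1}\iint e^{n\langle\theta,\theta'\rangle/2}\,L\Big(\frac{\theta+\theta'}2\Big)\,d\pi(\theta)\,d\pi(\theta').
$$

This functional averages the likelihood over *midpoints* of pairs of alternatives, which need not belong to $\Theta$.

**THEOREM 2.2.** *In model (2.4) with $\Theta$ finite, $E_0S=1$ and*

$$
\min_{\theta\in\Theta}E_\theta\log S\ge\log\mathcal E_{n/2}.
$$

*Every statistic $S'\ge0$ with $E_0S'\le1$ satisfies $\min_{\theta\in\Theta} E_\theta\log S'\le\log\mathcal E_n$.*

The first inequality is an equality when $\Theta$ is a single point.

### 2.3. Nonparametric density estimation

Now let $X_1,\dots,X_n$ be independent with density $f$ on an arbitrary sample space, and let $P_0$ be the distribution with density $f_0$. Consider alternatives that satisfy

$$
f\le Mf_0. \tag{2.7}
$$

Identify $f$ with $\theta=f/f_0-1\in L^2(P_0)$, so that

$$
\langle\theta,\theta'\rangle=\int (f-f_0)(f'-f_0)/f_0,
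$$

where $f'$ denotes a second density. Define $\mathcal E_n$ by (2.1), and write $\tilde r_n$ for the least total error of a test based on the sample.

**THEOREM 2.3.** *Let $\Theta$ be any nonempty set of densities satisfying (2.7). Then (2.5) holds for $\tilde r_n$, and for $0<u<1$,*

$$
\tilde r_m\le5u^{-1}\mathcal E_n^{-u/4}\qquad\text{whenever } m\ge2(1-u)^{-6}Mn. \tag{2.8}
$$

*Furthermore, suppose that $f_0$ is positive and continuous on $[0,1]$, and that the sets $\Theta_n$ lie in a fixed equicontinuous class of densities on $[0,1]$. Then, for each $\epsilon>0$, $\mathcal E_n(\Theta_n)\to\infty$ implies $\tilde r_m(\Theta_n)\to0$ for $m\ge(2+\epsilon)n$.*

Asymptotic equivalence of density estimation and white noise requires smoothness (Nussbaum 1996; Brown and Zhang 1998), so it cannot deliver (2.8). We use instead a one-sided comparison of information.

A factor of order $M$ is unavoidable. Take a single alternative with $f/f_0=M$ on a set of $P_0$-probability $\delta<1/M$, and $f/f_0$ constant elsewhere. Then $n^*\le\{\delta(M-1)^2\}^{-1}\log2$, whereas $\tilde r_m\ge1-m\delta(M-1)$. Hence $\tilde r_m\ge\frac12$ for $m\le(M-1)n^*/(2\log2)$.

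## 3. CONFIDENCE BANDS

### 3.1. Boundaries attainable at a given curve

Consider either the Gaussian model, for which we set $M=1$, or the density model with (2.7) holding throughout $\mathcal F$. Let $\mu_f$ be the curve to be covered. It could be $f$, the expected value of a kernel estimator, or any other curve determined by $f$. A band is a random pair of boundary curves for which the events below are measurable. Auxiliary randomization is allowed.

Fix $f_0\in\mathcal F$ and curves $g_1\le\mu_{f_0}\le g_2$. Say that $(g_1,g_2)$ is *attainable at level $\alpha$* if there is a band $(\hat g_1,\hat g_2)$ such that

$$
\inf_{f\in\mathcal F}\operatorname{pr}_f(\hat g_1\le\mu_f\le\hat g_2)\ge\alpha,\qquad 
\operatorname{pr}_{f_0}(g_1\le\hat g_1\ \text{and}\ \hat g_2\le g_2)\ge\alpha .
$$

Inequalities between curves are to hold at every point. Let $m(\alpha)$ be the least integer sample size at which this is possible. Compute $\mathcal E_n$ and $n^*$ for the set

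$$
\Theta=\{f\in\mathcal F:\ \mu_f(x)\notin[g_1(x),g_2(x)]\ \text{for some }x\}, \tag{3.1}
$$

which we assume is nonempty.

**THEOREM 3.1.** *Under the above conditions, for $\frac34<\alpha<1$,*

$$
n^*\le m(\alpha)\le1+1024\,M\,n^*\log_2\{10/(1-\alpha)\}.
$$

*Now let the class, the target and the boundaries vary with $n$, while $M$ stays fixed. Attainability at sample size $n$, with levels tending to one, implies $\mathcal E_n\to\infty$. Conversely, $\mathcal E_n\to\infty$ implies such attainability at sample size $\lceil(2+\epsilon)Mn\rceil$, for each $\epsilon>0$. In the equicontinuous case of Theorem 2.3, the factor $M$ may be dropped from this last statement.*

The proof does not use the fact that the region is a band. It applies equally to tubes and to regions for surfaces. It also applies to qualitative statements. For instance, if $\Theta$ consists of the unimodal members of $\mathcal F$, it gives the sample size needed to rule out unimodality when $f_0$ is true.

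### 3.2. Widths attainable throughout a linear model

In regression the single curve $f_0$ may be replaced by a linear model. Let $Y=\theta+Z\in\mathbb R^N$ be the vector of standardized responses, and let $\mu_\theta(x)$ be linear in $\theta$. Choose a shape $w(x)>0$ for which the seminorm

$$
\|\theta\|=\sup_x|\mu_\theta(x)|/w(x)
$$

is finite and not identically zero. Every nonzero seminorm on $\mathbb R^N$ arises in this way. Put

$$
\rho^*=\sup\big\{\rho>0:\ \mathcal E_1(\{\theta:\|\theta\|\ge\rho\})\le2\big\}.
$$

Let $\mathcal V$ be a linear subspace, with orthogonal projection $\Pi$. Consider bands $\hat\mu\pm\hat Rw$, with arbitrary data-dependent center and radius, whose coverage is at least $\alpha$ for every $\theta\in\mathbb R^N$. Let $R(\mathcal V)$ be the infimum of those $R$ for which some such band satisfies $\operatorname{pr}_\theta(\hat R\le R)\ge\alpha$ for all $\theta\in\mathcal V$.

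**THEOREM 3.2.** *For $0.9\le\alpha<1$ there is a constant $C_\alpha$, depending only on $\alpha$, such that*

$$
\tfrac16\big(E\|\Pi Z\|+\rho^*\big)\le R(\mathcal V)\le C_\alpha\big(E\|\Pi Z\|+\rho^*\big).
$$

The first term is the order of the radius we would need if the model were known to be true. The second is the price of remaining valid when it is false. A conventional band centered at $\mu_Y$ has radius of order $E\|Z\|$. Thus at $\theta=0$ the conventional radius can be improved in order of magnitude precisely when $\rho^*=o(E\|Z\|)$.

## 4. EXAMPLES

### 4.1. A curve that is high at one point or at many

Divide the domain into $p$ bins, and let $\Theta\subset\mathbb R^p$ consist of the vectors with $k$ coordinates equal to one and the rest zero. The uniform measure has constant potential on $\Theta$, and so is an equilibrium measure. Hence $\mathcal E_n=Ee^{nK}$, where $K$ is the overlap of two independent random $k$-subsets. Using $e^{nK}\ge1+K(e^n-1)$, and Hoeffding's comparison of the hypergeometric law with the binomial, we obtain

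$$
1+k^2p^{-1}(e^n-1)\le\mathcal E_n\le\exp\{k^2p^{-1}(e^n-1)\}.
$$

If $k\sim p^{1-\beta}$ with $\frac12<\beta\le1$, then $n^*\sim(2\beta-1)\log p$.

Here the exact threshold is known (Ingster 1997; Donoho and Jin 2004; Hall and Jin 2010). It is $(2\beta-1)\log p$ for $\beta\le\frac34$, and $2\{1-(1-\beta)^{1/2}\}^2\log p$ for $\beta>\frac34$. Its ratio to $n^*$ takes every value in $[1,2]$, so the whole range allowed by Theorem 2.1 occurs. The value 2 belongs to a curve that is high in just one bin.

### 4.2. An arbitrary feature at an unknown position

Let $\Theta$ consist of all cyclic shifts of a function $\theta\in L^2[0,1]$. The uniform shift has constant potential, and so

$$
\mathcal E_n=\int_0^1\exp\Big\{n\int_0^1\theta(x)\theta(x+s)\,dx\Big\}\,ds .
$$

This single integral determines the detection threshold to within a factor 2, however rough or oscillatory $\theta$ may be.

The same reasoning applies to any orbit of a compact group of orthogonal matrices. In particular, it shows that the overlap bound of Addario-Berry et al. (2010) is sharp, to within that factor in sample size, for every family of subsets on which a permutation group acts transitively. For other families the uniform prior need only be replaced by an equilibrium measure.

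### 4.3. Confidence tubes

Let $\theta=(\theta_1,\dots,\theta_p)$ with $\theta_j\in\mathbb R^d$, and $\|\theta\|=\max_j|\theta_j|$. Let $\pi$ choose $j$ uniformly, draw $\theta_j$ uniformly from the sphere of radius $\rho$, and set the other blocks to zero. For $n=1$ its potential is $p^{-1}\sum_j\Lambda(\rho|\theta_j|)$, where

$$
\Lambda(s)=\sum_{k\ge0}\frac{(s^2/2)^k}{k!\,d(d+2)\cdots(d+2k-2)}
$$

is the moment generating function of one coordinate of a random unit vector. Since $\Lambda$ increases from $\Lambda(0)=1$, condition (2.3) holds on $\{\|\theta\|\ge\rho\}$. The energy of this set is therefore $1+\{\Lambda(\rho^2)-1\}/p$, and $\Lambda(\rho^{*2})=p+1$.

Put $\ell=\log(p+1)$. Bounding $\Lambda(s)$ above by $\min(e^s,e^{s^2/(2d)})$, and below by its term with $k=\lceil\ell\rceil$, gives

$$
\rho^*\asymp(d\ell)^{1/4}+\ell^{1/2},\qquad\text{whereas}\qquad E\|Z\|\asymp d^{1/2}+\ell^{1/2}.
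$$

The case $p=1$ recovers the fourth-root radius of Li (1989) and Baraud (2004). The case $d=1$ recovers the failure of adaptation found by Genovese and Wasserman (2008).

## 5. CONCLUSIONS

For Gaussian regression, and for densities with bounded likelihood ratio, the boundaries that a valid band can attain at a given curve are determined by the energy of the curves they exclude. The energy depends only on pairwise inner products. It plays the role for simultaneous inference that the modulus of continuity plays for a single linear functional, and it provides a benchmark for empirical likelihood, the bootstrap or any other method.

The results have limits. The bands in our proofs are designed for a given curve or linear model, and the test in Theorem 2.3 is shown to exist rather than given by a formula. The factor 2 refers to error probabilities tending to zero, and our constants for fixed error probabilities are crude. We have not treated general nonlinear null hypotheses, unbounded likelihood ratios, or regression errors of unknown distribution.

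## 6. PROOFS

### 6.1. Two lemmas

The first lemma is a consequence of Mahler's (1960) use of Jensen's formula. What matters is that the probability bound does not depend on the degree.

**LEMMA 6.1.** *Let $Q$ be a complex polynomial of degree at most $k$, and let $\omega$ be uniform on the unit circle. For $0<u<1$,*

$$
\operatorname{pr}\{|Q(\omega)|\ge(1-u)^k|Q(0)|\}\ge u/2 .
$$

*Proof.* We may assume that $k\ge1$ and $Q(0)\ne0$. Write $Q(z)=c\prod_j(z-z_j)$ and $\kappa=|c|\prod_j\max(1,|z_j|)$. Then $\kappa\ge|Q(0)|$ and $|Q(\omega)|\le2^k\kappa$. Jensen's formula gives $E\log|Q(\omega)|=\log\kappa$. Thus $\log\{2^k\kappa/|Q(\omega)|\}$ is nonnegative, with mean $k\log2$. On the event $|Q(\omega)|<(1-u)^k\kappa$ it exceeds $k(\log2+u)$. By Markov's inequality, the complementary event has probability at least $u/(u+\log2)\ge u/2$. ∎

The second lemma is the two-function form of Borell's (1982) reverse hypercontractive inequality.

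**LEMMA 6.2.** *Let $Z,W'$ be independent standard normal vectors in $\mathbb R^d$. Let $0<u<1$, $t=1-u$ and $Z'=tZ+(1-t^2)^{1/2}W'$. For nonnegative measurable $\psi_1,\psi_2$,*

$$
E\{\psi_1(Z)\psi_2(Z')\}\ge\{E\psi_1(Z)^u\}^{1/u}\{E\psi_2(Z)^u\}^{1/u}.
$$

We also use the complex Gaussian calculus of Bargmann (1961). Let $\zeta=2^{-1/2}(Z+iW)$, with $Z,W$ independent standard normal vectors, and extend $\langle\cdot,\cdot\rangle$ *bilinearly* to $\mathbb C^d$. Then $\omega\zeta$ has the same law as $\zeta$ whenever $|\omega|=1$. For real $\theta,\theta'$,

$$
Ee^{\langle\zeta,\theta\rangle+\langle\bar\zeta,\theta'\rangle}=e^{\langle\theta,\theta'\rangle},\qquad 
E\{\langle\zeta,\theta\rangle^k\langle\bar\zeta,\theta'\rangle^k\}=k!\,\langle\theta,\theta'\rangle^k. \tag{6.1}
$$

The first identity is the normal moment generating function. The second follows on replacing $\theta,\theta'$ by $s\theta,s'\theta'$ and comparing coefficients of $(ss')^k$.

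### 6.2. Proof of Theorem 2.1

*Part (a).* Let $\bar L=\int L(\theta)\,d\pi$, so that $E_0\bar L=1$ and $E_0\bar L^2=J_n(\pi)$. Let $\phi$ have type I error $e_0$ and maximal type II error $e_1$. Then

$$
1-e_0-e_1\le E_0\{(\bar L-1)(\phi-\tfrac12)\}\le\tfrac12\{J_n(\pi)-1\}^{1/2}.
$$

Also $(1-e_1)^2\le\{E_0(\bar L\phi)\}^2\le J_n(\pi)e_0$. Hence either $e_1\ge\frac12$ or $e_0\ge\{4J_n(\pi)\}^{-1}$. Optimizing over $\pi$ gives (2.5).

*Part (b).* It suffices to construct a test satisfying the bound when $\Theta$ is finite. Indeed, every $P_\theta$ is absolutely continuous with respect to $P_0$. The sets $\{\phi:E_0\phi+E_\theta(1-\phi)\le c\}$ are therefore closed in the weak\* compact set of tests. Finite subsets of $\Theta$ have energy at least $\mathcal E_n(\Theta)$, and the finite intersection property gives the general case.

So let $\Theta$ be finite, and project onto its span $\mathbb R^d$. Rescale so that $n=1$, and write $\mathcal E=\mathcal E_1$ and $t=1-u$. By adding noise if necessary, we may take $m=2t^{-6}$. We then observe $Y=2^{1/2}t^{-3}\theta+Z$.

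*Step 1: decomposition of the potential.* Let $\pi$ be an equilibrium measure, and split its potential into homogeneous polynomials:

$$
V=\sum_{k\ge0}V_k,\qquad V_k(z)=\frac1{k!}\int\langle z,\theta'\rangle^k\,d\pi(\theta'),\quad z\in\mathbb C^d .
$$

This corresponds to the splitting by degree in Kunisky, Wein and Bandeira (2019). By (6.1),

$$
E\sum_k|V_k(\zeta)|^2=\sum_k\frac1{k!}\iint\langle\theta,\theta'\rangle^k\,d\pi\,d\pi=\mathcal E. \tag{6.2}
$$

Let $W,W'$ be standard normal vectors, independent of each other and of $Y$. Define

$$
\xi=2^{-1/2}\{tY+(1-t^2)^{1/2}W'+iW\},\qquad A=\Big\{z:\sum_k|V_k(z)|^2\ge u^2\mathcal E^2\Big\}.
$$

Under $\theta$ we have $\xi=t^{-2}\theta+\zeta$, where $\zeta=2^{-1/2}(Z'+iW)$ and $Z'=tZ+(1-t^2)^{1/2}W'$. Markov's inequality and (6.2) give

$$
\operatorname{pr}_0(\xi\in A)\le(u^2\mathcal E)^{-1}. \tag{6.3}
$$

*Step 2: power bounded away from zero.* Fix $\theta\in\Theta$. By (2.3),

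$$
\sum_kV_k(\theta)\ge\mathcal E=\sum_kut^k\mathcal E .
$$

Hence $V_k(\theta)\ge ut^k\mathcal E$ for some $k$, which may depend on $\theta$. By homogeneity, $V_k(t^{-2}\theta)\ge ut^{-k}\mathcal E$.

Condition on $\zeta$, and apply Lemma 6.1 to $Q(z)=V_k(t^{-2}\theta+z\zeta)$, with $\omega$ independent of $\zeta$. With probability at least $u/2$ we have $|V_k(t^{-2}\theta+\omega\zeta)|\ge u\mathcal E$. Since $\omega\zeta$ has the law of $\zeta$,

$$
\operatorname{pr}_\theta(\xi\in A)\ge u/2. \tag{6.4}
$$

*Step 3: power close to one.* We amplify (6.4) by reverse hypercontractivity, in the manner of Liu, van Handel and Verdú (2020). Put $h(Y)=\operatorname{pr}(\xi\in A\mid Y)$. The function $h$ does not depend on the unknown parameter. Reject when $h(Y)>\mathcal E^{-1/2}$. By (6.3) and Markov's inequality, the type I error is at most $u^{-2}\mathcal E^{-1/2}$.

Fix $\theta\in\Theta$, and let $\eta$ be the type II error at $\theta$. Let $\psi_1(z)$ be the indicator that $h(2^{1/2}t^{-3}\theta+z)\le\mathcal E^{-1/2}$, and put

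$$
\psi_2(z)=\operatorname{pr}\{t^{-2}\theta+2^{-1/2}(z+iW)\in A\}.
$$

Then $E\psi_1^u=\eta$, and $E\psi_2^u\ge E\psi_2\ge u/2$ by (6.4). Moreover $E\{\psi_2(Z')\mid Z\}=h(Y)$. By Lemma 6.2,

$$
\mathcal E^{-1/2}\ge E\{\psi_1(Z)h(Y)\}=E\{\psi_1(Z)\psi_2(Z')\}\ge(\eta u/2)^{1/u}.
$$

Thus $\eta\le2u^{-1}\mathcal E^{-u/2}$. Adding the two errors and using $\mathcal E\ge1$ proves (2.6).

*Part (c).* Choose $s>1$ and $\gamma\in(1,2)$ with $cs\gamma<2$. Let $\Theta_n$ consist of $p=p_n\to\infty$ orthogonal vectors with $n|\theta|^2=s\log p$. The uniform measure satisfies (2.3), so $\mathcal E_n=1+(p^s-1)/p\to\infty$.

At sample size $cn$, its likelihood ratio $\bar L$ is, under the null hypothesis, the average of $p$ independent variables $L_j$ with mean one and $E_0L_j^\gamma=p^{cs\gamma(\gamma-1)/2}$. The von Bahr–Esseen inequality gives

$$
E_0|\bar L-1|^\gamma\le2p^{1-\gamma}E_0|L_1-1|^\gamma\le4p^{(\gamma-1)(cs\gamma/2-1)}\to0 .
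$$

Hence $r_{cn}\to1$. ∎

### 6.3. Proof of Theorem 2.2

Rescale so that $n=2$, and write $\mathcal E=\mathcal E_1$. Let $V$ be the potential of $\pi$ for sample size one, and put $\xi=2^{-1/2}(Y+iW)$. Integrating over $W$ gives

$$
E\{|V(\xi)|^2\mid Y\}=\iint\exp\big\{2^{-1/2}\langle Y,\theta+\theta'\rangle-\tfrac14|\theta-\theta'|^2\big\}\,d\pi\,d\pi=\mathcal E S .
$$

By (6.1), $E_0S=1$. Under $\theta\in\Theta$ we have $\xi=\theta+\zeta$. For fixed $\zeta$, the function $z\mapsto\log|V(\theta+z\zeta)|$ is subharmonic, so its average over the unit circle is at least $\log V(\theta)\ge\log\mathcal E$. Since $\log|V|$ is bounded above by a function of linear growth, we may integrate over $\zeta$. Rotation invariance gives $E_\theta\log|V(\xi)|\ge\log\mathcal E$. By the conditional form of Jensen's inequality,

$$
E_\theta\log S\ge2E_\theta\log|V(\xi)|-\log\mathcal E\ge\log\mathcal E .
$$

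For the second assertion, let $\bar L$ be the likelihood ratio of any prior $\pi'$ on $\Theta$, and let $\bar E$ denote expectation under the corresponding mixture. Then

$$
\bar E\log S'\le\log\bar E(S'/\bar L)+\log\bar E\bar L\le\log J_n(\pi').
$$

Now minimize over $\pi'$. ∎

### 6.4. Proof of Theorem 2.3

The likelihood ratio of a prior now has second moment $\iint(1+\langle\theta,\theta'\rangle)^n\,d\pi\,d\pi$. This is at most $J_n(\pi)$, because $0\le1+\langle\theta,\theta'\rangle\le e^{\langle\theta,\theta'\rangle}$. So the lower bound follows as before.

For the upper bound we shall prove that

$$
\tilde r_m(\Theta)\le\{8\,r_{m/M}(\Theta)\}^{1/2}, \tag{6.5}
$$

where the right side refers to model (2.4) with $\mathbb H=L^2(P_0)$. Together with (2.6), this gives (2.8). The argument is the tensorization of the "less noisy" ordering of Körner and Marton (1977), as in Polyanskiy and Wu (2017), applied to the small-signal expansions of Guo, Shamai and Verdú (2005, 2008).

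By the compactness argument of Section 6.2 we may take $\Theta$ finite. By the minimax theorem it then suffices to bound the Bayes total error for an arbitrary prior $\pi$. Let $T$ be a fair coin. Put $q=1$ if $T=0$, and $q=1+\theta$ with $\theta\sim\pi$ if $T=1$. Thus $q$ is a random density with respect to $P_0$, and $0\le q\le M$.

Take an integer $N>m$, and put $\delta=m/N$ and $s=\delta/M$. Consider two kinds of observation:

- $B$ is a draw from $q\,dP_0$ with probability $\delta$, and is blank otherwise.
- $G=s^{1/2}(q-1)+Z$, on the finite-dimensional span of $\Theta$.

Let $D$ be other data, such that $B$ and $G$ are each conditionally independent of $(T,D)$ given $q$. Write $H$ for entropy, $I$ for mutual information, and

$$
q_1=E(q\mid T,D),\qquad q_2=E(q\mid D),\qquad\Delta=E|q_1-q_2|^2 .
$$

The function $x\log x$ has second derivative at least $1/M$ on $(0,M]$. Therefore

$$
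I(T;B\mid D)=\delta\,E\int\{q_1\log(q_1/q_2)-q_1+q_2\}\,dP_0\ge\frac{\delta\Delta}{2M}=\frac{s\Delta}2. \tag{6.6}
$$

To treat $G$, let $v$ be any centered random vector with $|v|\le M$, and let $v'$ be an independent copy. We have

$$
I(v;s^{1/2}v+Z)=\tfrac12sE|v|^2-\mathrm{KL},
$$

where $\mathrm{KL}$ is the Kullback–Leibler divergence of the law of $s^{1/2}v+Z$ from that of $Z$. The variable $\langle v,v'\rangle$ has mean zero and is bounded by $M^2$. Jensen's inequality and Hoeffding's lemma give

$$
0\le\mathrm{KL}\le\log Ee^{s\langle v,v'\rangle}\le\tfrac12s^2M^4 .
$$

Apply this to $q-q_2$ conditionally on $D$, and to $q-q_1$ conditionally on $(T,D)$. Since $E|q-q_2|^2-E|q-q_1|^2=\Delta$, we obtain

$$
I(T;G\mid D)=I(q;G\mid D)-I(q;G\mid T,D)\le\tfrac12s\Delta+\tfrac12s^2M^4. \tag{6.7}
$$

By (6.6) and (6.7),

$$
H(T\mid D,B)\le H(T\mid D,G)+\tfrac12s^2M^4 .
$$

Now take $N$ observations of each kind, all conditionally independent given $(T,q)$. Apply the last inequality with $D=(B_1,\dots,B_{j-1},G_{j+1},\dots,G_N)$, and sum over $j$. The sum telescopes, giving

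$$
H(T\mid B_1,\dots,B_N)\le H(T\mid G_1,\dots,G_N)+m^2M^2/(2N). \tag{6.8}
$$

The $G_j$ together are equivalent to model (2.4) with sample size $Ns=m/M$. From them, $T$ can be guessed with error probability at most $\frac12r_{m/M}$. The binary entropy function $b$ satisfies

$$
2\min(x,1-x)\le b(x)/\log2\le2x^{1/2}.
$$

By Fano's inequality, the entropy on the right of (6.8) is therefore at most $(2r_{m/M})^{1/2}\log2$.

The number of nonblank $B_j$ is binomial with integer mean $m$, and so is at most $m$ with probability at least $\frac12$. The pattern of blanks is independent of $(T,q)$, and further observations cannot increase conditional entropy. Hence the left side of (6.8) is at least

$$
\tfrac12H(T\mid X_1,\dots,X_m)\ge\tfrac12\,\tilde r(\pi)\log2,
$$

where $\tilde r(\pi)$ is the Bayes total error from $m$ observations, that is, twice the least probability of misclassifying $T$. Letting $N\to\infty$ gives $\tilde r(\pi)\le(8r_{m/M})^{1/2}$. This proves (6.5).

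Finally, consider the equicontinuous case. Choose $u,\tau>0$ with $2(1-u)^{-6}(1+\tau)\le2+\epsilon$. Those members of $\Theta_n$ with $f\le(1+\tau)f_0$ are handled by (2.8), with $M=1+\tau$. Each remaining member exceeds $f_0$ by at least $\tau\min f_0$ at some point. By equicontinuity, it then exceeds $f_0$ by half that amount throughout one cell of a fixed finite partition of $[0,1]$ into intervals. The cell frequencies give a uniformly consistent test against all such densities. Reject when either test does. ∎

### 6.5. Proof of Theorem 3.1

Given a band that attains $(g_1,g_2)$ at level $\alpha$, reject $f_0$ unless the band lies between $g_1$ and $g_2$. The type I error is at most $1-\alpha$. Under any $f$ in the set (3.1), acceptance implies that the band misses $\mu_f$. So the total error is at most $2(1-\alpha)$.

Conversely, take a test with total error at most $1-\alpha$. Report $(g_1,g_2)$ when it accepts, and $(-\infty,\infty)$ otherwise. This band always covers when $f\in\mathcal F\setminus\Theta$, and covers with probability at least $\alpha$ when $f\in\Theta$. Under $f_0$ it equals $(g_1,g_2)$ with probability at least $\alpha$.

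The asymptotic assertions now follow from Theorems 2.1 and 2.3. If $\alpha>\frac34$, attainability at sample size $m$ gives total error below $\frac12$. Then $\mathcal E_m>2$ by (2.5), and so $m\ge n^*$.

For the upper bound, suppose $n^*<\infty$. Note that (2.6) implies (2.8) in the Gaussian model, with $M=1$, because $r_m\le r_m^{1/2}$. Put $l=8\log_2\{10/(1-\alpha)\}$, and let $m$ be the least integer exceeding $128Mln^*$. With $n=m/(128M)$, inequality (2.2) gives $\mathcal E_n>2^l$. By (2.8) with $u=\frac12$, the least total error is below $10\cdot2^{-l/8}=1-\alpha$. ∎

### 6.6. Proof of Theorem 3.2

A point mass shows that $\rho^*>0$. The test based on $\|Y\|$, together with (2.5), shows that $\rho^*<\infty$.

*Lower bound.* Suppose that a band has the required properties with radius $R$. Accept $\theta=0$ when the band contains the zero curve and $\hat R\le R$. The type I error is at most $0.2$. If $\|\theta\|>2R$, acceptance implies that the band misses $\mu_\theta$, which has probability at most $0.1$. By (2.5), the set $\{\|\theta\|\ge\rho\}$ has energy greater than 2 for every $\rho>2R$. Thus $\rho^*\le2R$.

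Next give $\theta$ the $N(0,\tau^2\Pi)$ prior. With probability at least $0.8$, the band covers $\mu_\theta$ and $\hat R\le R$. When $\hat R\le R$, all the covered values of $\theta$ lie in one $\|\cdot\|$-ball of radius $2R$. The posterior is normal with covariance $\tau^2(1+\tau^2)^{-1}\Pi$. By Anderson's inequality, a ball of given radius has greatest posterior probability when centered at the posterior mean. Letting $\tau\to\infty$ gives $\operatorname{pr}(\|\Pi Z\|\le2R)\ge0.8$.

It follows that the median of $\|\Pi Z\|$ is at most $2R$, as is the standard deviation of each $\mu_{\Pi Z}(x)/w(x)$. Gaussian concentration about the median then gives $E\|\Pi Z\|\le4R$. Adding this to $\rho^*\le2R$ proves the lower bound.

*Upper bound.* Put $\eta=(1-\alpha)/3$. The set $\{\theta\in\mathcal V^\perp:\|\theta\|\ge2\rho^*\}$, if nonempty, has energy $\mathcal E_1>2$. By (2.2) and (2.6), there are a constant $a$ depending only on $\alpha$, and a test based on $Y-\Pi Y$, with total error at most $\eta$ for testing

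$$
\theta-\Pi\theta=0\quad\text{against}\quad\|\theta-\Pi\theta\|\ge a\rho^*.
$$

If the set is empty, always accept.

On acceptance, use center $\mu_{\Pi Y}$ and radius $a\rho^*+\eta^{-1}E\|\Pi Z\|$. On rejection, use center $\mu_Y$ and radius $\eta^{-1}E\|Z\|$. The band can miss $\mu_\theta$ only if the test makes a type II error, or $\|\Pi Z\|>\eta^{-1}E\|\Pi Z\|$, or $\|Z\|>\eta^{-1}E\|Z\|$. Each of these events has probability at most $\eta$, so coverage is at least $\alpha$. For $\theta\in\mathcal V$ the test accepts with probability at least $1-\eta$, which gives the stated radius. ∎
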